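# Asymptotically Fastest Mixing Shuffle on a Path

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ cards in a row are shuffled by repeating one random operation, which may move every card, but none by more than one place. How quickly can the deck mix? We prove that, as $n\to\infty$, the least possible second-largest eigenvalue modulus is

$$\cos\frac{\pi}{n}+\frac{3\pi^4}{16\,n^4}+O(n^{-5}),\tag{1}$$

and we give a shuffle that is optimal up to the error term. The first term is the optimum for a single card, found by Boyd, Diaconis, Sun, and Xiao [4]. The second is the price of mixing all the cards at once.

Number the positions $1,\ldots,n$, with $n\ge5$. A *move* is a permutation $\sigma$ with $|\sigma(i)-i|\le1$ for all $i$, that is, a product of disjoint swaps $s_i=(i,i+1)$. A *shuffle* applies independent moves drawn from a fixed distribution $\nu$. This distribution is arbitrary, so the swaps within a move may be correlated in any way.

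Every move is its own inverse. Hence the transition matrix $Q$ on the $n!$ arrangements is symmetric, and the uniform distribution is stationary. The rate of convergence is governed by

$$\mu(Q)=\max\{\lambda_2(Q),\,-\lambda_{n!}(Q)\},$$

where the eigenvalues are listed in nonincreasing order. We call $1-\mu(Q)$ the *gap*, and write

$$c=\cos(\pi/n),\qquad \gamma=1-c=\frac{\pi^2}{2n^2}+O(n^{-4}).$$

Each card performs a Markov chain with a symmetric tridiagonal transition matrix, so the theorem of [4] gives $\mu(Q)\ge c$. The optimal matrix in that theorem is

$$P^\star=(A+B)/2,\qquad A=s_1s_3s_5\cdots,\qquad B=s_2s_4s_6\cdots,$$

which suggests tossing a coin between $A$ and $B$. But that shuffle never mixes. If the path is drawn as a zigzag through the vertices of a regular $n$-gon, then $A$ and $B$ are reflections. The deck moves as a rigid body and visits only $2n$ arrangements.

The question is how much speed must be given up to break this rigidity. Let $Q_\varepsilon$ be the shuffle that chooses $A$ or $B$ by a fair coin and then omits each of its swaps independently with probability $\varepsilon$. The omissions reduce the gap of one card to $(1-\varepsilon)\gamma$. They also allow two cards to move relative to each other. For $\varepsilon=t\gamma$, this relative motion turns out to relax at a rate of about $\varphi(t)\gamma$, where

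$$\varphi(t)=2+2t-2\sqrt{1+t^2}.$$

The function $\varphi$ is increasing and $\varphi(3/4)=1$, so the two rates balance near $\varepsilon=3\gamma/4$. We show that no other mode of the deck is slower, and that no other shuffle improves on this balance by more than $O(n^{-5})$. This gives (1). The result is asymptotic: we do not identify the exact minimizer for a given $n$, or the total variation mixing time.

For one card, Fill and Kahn [7] proved that $P^\star$ is also fastest in stronger senses. When each move is a single transposition, the deck and one card have the same $\lambda_2$. This is Aldous's conjecture, proved by Caputo, Liggett, and Richthammer [5]. For a uniformly chosen adjacent swap the value is $1-2\gamma/(n-1)$; see [3] and [12]. The rigid shuffle shows that the identity can fail for simultaneous swaps, and our theorem locates a transition at which it is restored. Gaps determined by two particles also arise, for other processes, in [9].

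The closest optimization result that we know is due to Platnick and Anand [10]. They consider prescribed schedules of adjacent swaps, each performed with probability $1/2$, and show that alternating odd and even rounds is within one round of the best. If the probabilities may also vary with time, a deck can be made exactly uniform [2]. Here, as in [4], the rule must be the same at every step. The odd–even shuffle with fair swaps is then $Q_{1/2}$. Its gap is at most $\gamma/2$, asymptotically half of the optimum.

The same question can be asked about $r$ identical tokens, such as indivisible jobs on a line of processors, with at most one token at each position. The answer is again (1) for every $r$ with $2\le r\le n-2$. The whole correction term is already forced by the second token.

We turn to the proofs. We regard $Q$ as the operator $\sum_\sigma\nu(\sigma)\sigma$, which acts on every real orthogonal representation of the symmetric group $S_n$. The transition matrix is its action on the regular representation, so $\mu(Q)$ is the largest norm of $Q$ on a nontrivial irreducible representation. In particular, if $f$ is a vector in any representation and $f^\circ$ is its projection on the $S_n$-invariant vectors, then

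$$\langle f,(I-Q)f\rangle\ge(1-\mu(Q))\,(\|f\|^2-\|f^\circ\|^2).\tag{2}$$

The lower bound on $\mu$ uses the weights

$$\omega_i=\frac{2}{nc}\sin\frac{(i-1)\pi}{n}\sin\frac{i\pi}{n}\qquad(i=1,\ldots,n).$$

The numbers $\gamma\omega_i$ are the slacks $y_i^2-z_i$ in the dual certificate of [4].

**Lemma 1.** *For any shuffle $Q$, let $h=\sum_i\omega_i\,\mathbf{prob}(\sigma(i)=i)$. Then*

$$\frac{1-\mu(Q)}{\gamma}\le\min\left\{1-h,\ \ \frac{n-1}{n-3}\bigl(\varphi(h/\gamma)+4nh\bigr)\right\}.$$

*Proof.* We have $\omega_i\ge 0$, $\omega_1=\omega_n=0$, $\sum_i\omega_i=1$, and

$$e_i:=\omega_i+\omega_{i+1}=(4/n)\sin^2(i\pi/n).$$

For a move $\sigma=\prod_{i\in M}s_i$, put

$$h_\sigma=\sum_{\sigma(i)=i}\omega_i=1-\sum_{i\in M}e_i,\qquad d_\sigma=\sum_{i\in M}(-1)^ie_i.$$

Then $h$ is the mean of $h_\sigma$. Since $A$ and $B$ fix no interior position, $|d_A|=|d_B|=1$. We claim that every move satisfies

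$$|d_\sigma|\ge1-nh_\sigma.\tag{3}$$

Let $a$ be the largest fixed point of $\sigma$ in $[1,n/2]$, or $a=1$ if there is none. Let $b$ be the smallest in $(n/2,n]$, or $b=n$ if there is none. No position strictly between $a$ and $b$ is fixed, so on the swaps $s_a,\ldots,s_{b-1}$ the move agrees with $A$ or with $B$. Therefore

$$|d_\sigma|\ge1-\sum_{i<a}e_i-\sum_{i\ge b}e_i.$$

Each sum has at most $n/2$ terms. The terms of the first are at most $2\omega_a$, and those of the second are at most $2\omega_b$. Since $\omega_a+\omega_b\le h_\sigma$, this proves (3).

Now take the eigenvectors of $P^\star$ for the eigenvalues $c$ and $-c$:

$$y_i=\sqrt{\frac2n}\cos\frac{(2i-1)\pi}{2n},\qquad w_i=(-1)^i\sqrt{\frac2n}\sin\frac{(2i-1)\pi}{2n}.$$

They are orthonormal and orthogonal to the all-ones vector $\mathbf 1$, and

$$y_i-y_{i+1}=\sqrt{\gamma e_i},\qquad w_i-w_{i+1}=(-1)^i\sqrt{(1+c)e_i}.$$

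From $u^T\sigma v=u^Tv-\sum_{i\in M}(u_i-u_{i+1})(v_i-v_{i+1})$ we obtain

$$y^T\sigma y=c+\gamma h_\sigma,\qquad w^T\sigma w=-c+(1+c)h_\sigma,\qquad (y^T\sigma w)^2=(1-c^2)d_\sigma^2.$$

The first identity and (2) give $1-\mu(Q)\le\gamma(1-h)$.

For the other bound, let $S_n$ act on symmetric $n\times n$ matrices by conjugation, with the trace inner product. Take $F=p\,yy^T+q\,ww^T$, where $p,q\ge0$ and $p^2+q^2=1$. The invariant matrices are spanned by $I$ and $\mathbf 1\mathbf 1^T$, so

$$\|F\|=1,\qquad \|F^\circ\|^2=\frac{(p+q)^2}{n-1}\le\frac2{n-1}.$$

By (3) we have $d_\sigma^2\ge2|d_\sigma|-1\ge1-2nh_\sigma$. Thus

$$\begin{aligned}
\langle F,\sigma F\sigma^T\rangle&=p^2(y^T\sigma y)^2+q^2(w^T\sigma w)^2+2pq\,(y^T\sigma w)^2\\
&\ge c^2-4q^2h_\sigma+2pq(1-c^2)(1-2nh_\sigma).
\end{aligned}$$

We average over $\sigma$ and use (2) and $1-c^2\le2\gamma$ to get

$$\frac{n-3}{n-1}\,(1-\mu(Q))\le2\gamma(p-q)^2+4hq^2+4n\gamma h.$$

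The quadratic form $2(p-q)^2+4tq^2$ has least eigenvalue $\varphi(t)$, with a nonnegative eigenvector. Choosing that eigenvector for $t=h/\gamma$ finishes the proof. □

The first bound already shows that a good shuffle must be almost rigid. If $\mu(Q)=c+O(n^{-4})$, then $h=O(n^{-2})$. So with probability $1-O(1/n)$, a step moves every card in the middle half of the row.

For the upper bound we must control all irreducible representations of $S_n$. They are indexed by partitions $\alpha=(\alpha_1\ge\alpha_2\ge\cdots)$ of $n$, and we call $\ell=n-\alpha_1$ the *level*. Level $0$ is the trivial representation, and level $1$ is $\mathbf 1^\perp\subset\mathbf R^n$. We use three standard facts (see [11] for the first two and [6] for the third).

- An irreducible representation of level $\ell$ occurs in the permutation representation on ordered $\ell$-tuples of distinct positions.
- By the branching rule, every constituent of its restriction to $S_{n-2}$ has level at least $\ell-2$.
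- The sum of all transpositions acts on it as the scalar $\sum_i\sum_{j=1}^{\alpha_i}(j-i)$.

In Lemmas 2–5, $V$ is irreducible of level $\ell\ge1$, and

$$k=\min\{\ell,\,n/2\}.$$

For a transposition $\tau$, let $\Pi_\tau=(I-\tau)/2$, which is an orthogonal projection. For an involution $\sigma$, let $N_\sigma$ be the sum of $\Pi_\tau$ over the two-cycles of $\sigma$. These projections commute, so $N_\sigma$ has nonnegative integer eigenvalues and $\sigma=(-1)^{N_\sigma}$. Likewise,

$$Q_\varepsilon=\tfrac12\left[(2\varepsilon-1)^{N_A}+(2\varepsilon-1)^{N_B}\right].\tag{4}$$

We also put

$$H=(A+B)/2,\qquad K=(I-H)/\gamma,\qquad N=(N_A+N_B)/2=\tfrac12\sum_i\Pi_{s_i}.$$

Inequalities between operators refer to their quadratic forms.

**Lemma 2.** *On $V$, the operators $N_A$, $N_B$, and $N$ lie between $0$ and $kI$. The sum of $\Pi_\tau$ over all transpositions is $n\kappa I$, where*

$$\kappa\ge\frac k2\left(1-\frac kn\right)\ge\frac k4.$$

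*Proof.* Among any $\ell+1$ disjoint transpositions, at least one fixes a given $\ell$-tuple. The product of their projections therefore vanishes on $V$, and $N_\sigma\le\ell I$. Since $\sigma$ has at most $n/2$ two-cycles, $N_\sigma\le kI$.

The sum of all transpositions is a scalar that is at most $\sum_i\binom{\alpha_i}2$. Hence $2n\kappa\ge(n^2-\sum_i\alpha_i^2)/2$. If $\ell\le n/2$, then $\sum_i\alpha_i^2\le(n-\ell)^2+\ell^2$. Otherwise $\sum_i\alpha_i^2\le n\alpha_1\le n^2/2$. In both cases $2n\kappa\ge k(n-k)$. □

We now make use of the rigid motion. The rotations of the zigzag path cover the complete graph evenly, as in Walecki's construction [1], so the average of $N$ over rotations is a scalar. (The matchings that appear are also those of the swap-or-not shuffle [8] on $\mathbf Z/n\mathbf Z$.) Let $\rho=AB$, and let $V_m$ be the subspace of $V$ on which $H$ acts as $\cos(m\pi/n)$.

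**Lemma 3.** *We have an orthogonal decomposition $V=V_0\oplus\cdots\oplus V_n$, and the following hold.*

(a) *Every transposition belongs to exactly two of the sets $E_j=\{\rho^js_i\rho^{-j}:1\le i<n\}$, $j=0,\ldots,n-1$.*

(b) *The subspaces $V_{\rm even}=V_0\oplus V_2\oplus\cdots$ and $V_{\rm odd}=V_1\oplus V_3\oplus\cdots$ are invariant under $N$ and $Q_\varepsilon$.*

(c) *If $f\in V_0$, then $\langle f,Nf\rangle=\kappa\|f\|^2$. If $f\in V_m$ with $m=1$ or $2$, then there is $g\in V$ such that, for all $j$,*

$$\rho^jf=\cos\frac{2\pi mj}{n}\,f+\sin\frac{2\pi mj}{n}\,g,\qquad\text{and}\qquad\langle f,Nf\rangle+\langle g,Ng\rangle=2\kappa\|f\|^2.$$

*Proof.* Give position $i$ the label $i/2$ if $i$ is even and $(1-i)/2$ if $i$ is odd, modulo $n$. Then $A$ is $x\mapsto1-x$, $B$ is $x\mapsto-x$, and $\rho$ is $x\mapsto x+1$. Since $\rho^n=I$ and $4H^2=2I+\rho+\rho^{-1}$, every eigenvalue of $H$ has the form $\cos(m\pi/n)$. The set $E_j$ consists of the transpositions whose two labels sum to $2j$ or $2j+1$. This proves (a), and shows that

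$$\frac1n\sum_{j=0}^{n-1}\langle\rho^jf,N\rho^jf\rangle=\kappa\|f\|^2\qquad(f\in V).\tag{5}$$

Let $T_m$ be the Chebyshev polynomial with $T_m(\cos\theta)=\cos m\theta$. Its three-term recurrence shows that, in the group algebra, $T_m(H)$ is the average of the words $ABA\cdots$ and $BAB\cdots$ of length $m$. For $m=n$ these words are the same permutation $W$, because $(AB)^n=I$.

Thus $W=T_n(H)$ acts on $V_m$ as $(-1)^m$. It commutes with $A+B$ in the group algebra, so conjugation by $W$ either fixes or exchanges the permutations $A$ and $B$. It does the same to $N_A$ and $N_B$. Hence $W$ commutes with $N$ and $Q_\varepsilon$, which proves (b).

If $f\in V_0$, then $Af=Bf=f$, so $\rho f=f$ and (5) gives the first claim in (c). If $f\in V_m$ with $m=1$ or $2$, then

$$\rho^{j+1}f+\rho^{j-1}f=2\cos(2\pi m/n)\,\rho^jf.$$

Since $n\ge5$, solving this recurrence gives the formula for $\rho^jf$. Substitution in (5) gives the last identity. □

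The next lemma is the main step. The space $V_1$ carries the slowest one-card mode, on which $N$ is almost zero. We show that this cannot happen at level three or higher, with a constant that is uniform in the representation. We make no attempt to optimize the constant.

**Lemma 4.** *If $\ell\ge3$ and $n\ge104$, then $\langle f,Nf\rangle\ge\delta k\|f\|^2$ for all $f\in V_1$, where $\delta=10^{-6}$.*

*Proof.* Let $\|f\|=1$, take $g$ from Lemma 3(c), and put $x=\langle f,Nf\rangle$ and $x'=\langle g,Ng\rangle$. Then $x+x'=2\kappa\ge k/2$, so it suffices to bound $x'$ by a multiple of $x$.

Define the quadratic forms

$$D_j(v)=\frac14\sum\|\Pi_\tau\Pi_{\tau'}v\|^2,$$

where the sum is over $\tau\in E_0$ and $\tau'\in E_j$ with disjoint supports. Put $N_j=\rho^jN\rho^{-j}=\frac12\sum_{\tau'\in E_j}\Pi_{\tau'}$. The two projections in each term commute. Summing first over $\tau'$, or first over $\tau$, and using $N_j\le kI$ and $N\le kI$, we find

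$$D_j(v)\le k\langle v,Nv\rangle,\qquad D_j(v)\le k\langle v,N_jv\rangle.$$

In particular, $D_j(f)\le kx$, $D_j(\rho^jf)\le kx$, and $D_j(g)\le kx'$. Since $\sin(2\pi j/n)g=\rho^jf-\cos(2\pi j/n)f$, the triangle inequality for $\sqrt{D_j}$ gives

$$\sin^2(2\pi j/n)\,D_j(g)\le4kx.$$

If $|\sin(2\pi j/n)|<1/24$, then $j$ is within $n/96$ of $0$ or $n/2$ modulo $n$. There are at most $n/24+2$ such indices, and for them we use $D_j(g)\le kx'$. Therefore

$$\sum_{j=0}^{n-1}D_j(g)\le\left(\frac n{24}+2\right)kx'+4\cdot24^2\,nkx.\tag{6}$$

For a bound in the other direction, fix $\tau$. The transpositions disjoint from $\tau$ are those of a copy of $S_{n-2}$, and every constituent of $V$ under this subgroup has level at least $\ell-2$. The second part of Lemma 2, applied to these constituents, gives

$$\sum_{\tau'\text{ disjoint from }\tau}\Pi_{\tau'}\ \ge\ \frac{n-2}4\min\left\{\ell-2,\frac{n-2}2\right\}I\ \ge\ \frac{(n-2)k}{12}\,I.$$

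We apply this to the vector $\Pi_\tau g$ and sum over $\tau\in E_0$. By Lemma 3(a),

$$\sum_{j=0}^{n-1}D_j(g)\ge\frac{(n-2)k}{12}\,x'.\tag{7}$$

For $n\ge104$ we have $(n-2)/12-n/24-2\ge n/48$. So (6) and (7) give $x'\le110592\,x$, and hence $x\ge k/221186$. □

**Lemma 5.** *For each $t_0>0$ there are positive constants $C_0$ and $\eta$ such that, for all sufficiently large $n$ and all $t\ge t_0$,*

$$K+2tN\ge\min\{\varphi(t)-C_0/n,\ 1+\eta\}\,I$$

*on $V_{\rm even}$ whenever $\ell\ge2$, and on $V_{\rm odd}$ whenever $\ell\ge3$.*

*Proof.* The eigenvalue of $K$ on $V_m$ is $(1-\cos(m\pi/n))/\gamma$. It increases with $m$, equals $0$, $1$, and $4-2\gamma$ for $m=0,1,2$, and tends to $m^2$ for fixed $m$. We take $n\ge104$ so large that it is at least $3.99$, $4$, and $15.9$ for $m=2,3,4$, respectively. For a vector $f$ we write $x=\langle f,Nf\rangle$.

First let $f\in V_{\rm odd}$, with $\ell\ge3$. Let $u_1$ be the norm of its component in $V_1$, and $u$ the norm of the remainder. Lemma 4 and the triangle inequality give $\sqrt{\delta k}\,u_1\le\sqrt x+\sqrt k\,u$, so $x/k\ge\delta u_1^2/2-u^2$. With $\beta=\min\{1,2t_0\}$ we get

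$$\langle f,(K+2tN)f\rangle\ge u_1^2+4u^2+\beta x/k\ge(1+\beta\delta/2)\|f\|^2.$$

We take $\eta=\beta\delta/2$.

Next let $f\in V_{\rm even}$, and suppose that $k>100/t_0$. Let $u_0$ and $u_2$ be the norms of its components in $V_0$ and $V_2$, and $u$ the norm of the remainder. Lemma 3(c) and the triangle inequality give

$$\sqrt\kappa\,u_0\le\sqrt x+\sqrt{2\kappa}\,u_2+\sqrt k\,u.$$

Since $\kappa\ge k/4$, we have $u_0\le2\sqrt{x/k}+\sqrt2\,u_2+2u$. By the Cauchy–Schwarz inequality,

$$u_0^2\le\left(\frac4{200}+\frac2{2.98}+\frac4{14.89}\right)\left(\frac{200x}k+2.98\,u_2^2+14.89\,u^2\right).$$

The first factor is less than $1/1.01$, and $200/k\le2t$. Therefore

$$\langle f,(K+2tN)f\rangle\ge3.99\,u_2^2+15.9\,u^2+200x/k\ge1.01\,\|f\|^2\ge(1+\eta)\|f\|^2.$$

It remains to treat $V_{\rm even}$ when $2\le k\le100/t_0$. On this space let $R$ be the orthogonal projection onto $V_0$, and put $Z=I-N/k$, so that $0\le Z\le I$. Since $K\ge4(I-R)-2\gamma I$ and $k\ge2$,

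$$K+2tN\ge(4+4t-2\gamma)I-4(R+tZ).\tag{8}$$

Lemmas 2 and 3(c) give

$$\|Z^{1/2}R\|^2=\|RZR\|\le\zeta,\qquad \zeta=\frac12+\frac k{2n}.$$

Write $R+tZ=XX^T$ with $X=[\,R\ \ \sqrt t\,Z^{1/2}\,]$. This operator has the same norm as $X^TX$. Bounding each block of $X^TX$ by its norm, we obtain

$$\|R+tZ\|\le\left\|\begin{bmatrix}1&\sqrt{t\zeta}\\ \sqrt{t\zeta}&t\end{bmatrix}\right\|=\frac{1+t+\sqrt{1+t^2+2tk/n}}2\le\frac{1+t+\sqrt{1+t^2}+k/n}2.$$

Now (8) gives $K+2tN\ge(\varphi(t)-2k/n-2\gamma)I$. This suffices because $k\le100/t_0$. □

**Theorem.** (a) *The minimum of $\mu(Q)$ over all shuffles is*

$$\cos\frac\pi n+\frac{3\pi^4}{16\,n^4}+O(n^{-5}).$$

*There is an absolute constant $C$ such that, for all sufficiently large $n$, the shuffle $Q_\varepsilon$ with $\varepsilon=(3/4+C/n)\gamma$ has $\mu(Q_\varepsilon)=c+\varepsilon\gamma$, and so is within $O(n^{-5})$ of the minimum.*

(b) *Fix $t>0$ and let $\varepsilon=t\gamma$. If $t>3/4$, then for all sufficiently large $n$ the gap of $Q_\varepsilon$ is exactly the one-card gap $(1-\varepsilon)\gamma$. If $t\le3/4$, the gap is $(\varphi(t)+O(1/n))\gamma$.*

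(c) *Statements (a) and (b) also hold, uniformly in $r$, for the chain induced on $r$ labeled cards, $2\le r\le n$, or on $r$ identical tokens, $2\le r\le n-2$.*

*Proof.* Fix $0<t_0\le t_1$, and let $\varepsilon=t\gamma$ with $t\in[t_0,t_1]$. We first show that, for some $C_1$ depending only on $t_0$ and $t_1$, and all sufficiently large $n$,

$$\frac{1-\mu(Q_\varepsilon)}\gamma\ge\min\{1-\varepsilon,\ \varphi(t)-C_1/n\}.\tag{9}$$

Since $\varepsilon n=O(1/n)$, we may assume $\varepsilon n<1$. By (4), $Q_\varepsilon\ge(-1+2t\gamma)I$. As $2t\ge\varphi(t)$, the negative eigenvalues satisfy (9), and we need only bound the largest eigenvalue at each level $\ell\ge1$.

At level $1$ we have $Q_\varepsilon=\varepsilon I+(1-\varepsilon)P^\star$ on $\mathbf 1^\perp$, with largest eigenvalue $1-(1-\varepsilon)\gamma$.

At the higher levels we treat $V_{\rm even}$ and $V_{\rm odd}$ separately, as Lemma 3(b) allows. For every integer $j$ with $0\le j\le n/2$,

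$$1-(2\varepsilon-1)^j\ge(1-\varepsilon n)\bigl(1-(-1)^j+2\varepsilon j\bigr).$$

Indeed, for even $j$ the left side is at least $2\varepsilon j(1-\varepsilon j)$. For odd $j$ it is at least $2-2\varepsilon j\ge(1-2\varepsilon j)(2+2\varepsilon j)$. Applying this to the eigenvalues of $N_A$ and $N_B$ in (4), we get

$$I-Q_\varepsilon\ge(1-\varepsilon n)\,\gamma\,(K+2tN).$$

For large $n$ we have $(1-\varepsilon n)(1+\eta)\ge1$. So Lemma 5 gives the bound required by (9) in every case except $V_{\rm odd}$ at level $2$.

At level $2$ the eigenvalues of $N_A$ and $N_B$ lie in $\{0,1,2\}$, where

$$1-(2\varepsilon-1)^j\ge(1-\varepsilon)\bigl(1-(-1)^j\bigr).$$

Thus $I-Q_\varepsilon\ge(1-\varepsilon)\gamma K$, and $K\ge I$ on $V_{\rm odd}$. This proves (9).

Under $Q_\varepsilon$ each interior position is fixed with probability $\varepsilon$, so $h=\varepsilon$ in Lemma 1. That lemma and (9) together give (b).

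For (a), use (9) with $[t_0,t_1]=[3/4,1]$, on which $\varphi'>1/2$. If $t=3/4+2C_1/n$ and $n$ is large, then $\varphi(t)-C_1/n\ge1$. Hence the gap of $Q_\varepsilon$ is $(1-\varepsilon)\gamma$, and

$$\mu(Q_\varepsilon)=c+\left(\frac34+\frac{2C_1}n\right)\gamma^2.$$

Conversely, let $Q$ be any shuffle with $\mu(Q)\le c+\gamma^2$, and put $t=h/\gamma$. The first bound in Lemma 1 says that $\mu(Q)\ge c+t\gamma^2$, so $t\le1$. The second then gives $\varphi(t)\ge1-O(1/n)$. Since $\varphi'>1/2$ on $[0,1]$ and $\varphi(3/4)=1$, we conclude that $t\ge3/4-O(1/n)$. Therefore every shuffle satisfies

$$\mu(Q)\ge c+\bigl(3/4-O(1/n)\bigr)\gamma^2.$$

As $\gamma^2=\pi^4/(4n^4)+O(n^{-6})$, this proves (a).

Finally, each chain in (c) is the action of $Q$ on a transitive permutation representation, so its gap is at least that of the full deck. The proof of Lemma 1 used only vectors and symmetric matrices, whose nontrivial constituents correspond to the partitions $(n-1,1)$ and $(n-2,2)$. By Young's rule [11], both occur in each representation in (c). So Lemma 1 and (9) hold for these chains too, and the same conclusions follow. □
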